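\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathcal H_b}
\newcommand{\Hf}{\mathcal H_f}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Diffusion Maps, Detailed Balance and Fokker-Planck Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random walks on data are a standard tool for clustering, for dimensionality reduction and for finding the slow variables of a dynamical system. Their interpretation rests on a result of Nadler, Lafon, Coifman and Kevrekidis: for data with density $e^{-U}$, the walk with normalization parameter $\alpha$ approximates a diffusion in the potential $2(1-\alpha)U$. The usual derivations expand the kernel, the volume element and the normalizing factors, and then check that the curvature terms cancel. In this paper we obtain the forward and backward generators without computing any of these terms. A parity argument shows that the generator exists, and detailed balance then determines it. The only integrals evaluated are the mass and the covariance of a Gaussian. For $0\le\alpha\le1$ the proof covers every smooth positive density on every submanifold of $\R^n$, compact or not. For data with bounded support we also prove that the eigenvalues and eigenvectors converge, the main step being one application of the Cauchy-Schwarz inequality.
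\end{abstract}

\section{Introduction}

High dimensional datasets, whether they come from measurements or from simulations of a physical system, often have only a few significant degrees of freedom. Diffusion maps \cite{CL} look for them among the leading eigenvectors of a random walk on the data. To understand these coordinates, one needs to know which differential operator the walk approximates, and how this operator depends on the geometry and on the density of the samples.

Nadler, Lafon, Coifman and Kevrekidis \cite{NLCK} answered this question for a one-parameter family of walks, by finding their forward and backward infinitesimal generators. Their calculation starts from a lemma of Coifman and Lafon \cite[Lemma 8]{CL}, which states that Gaussian averaging over a submanifold has the expansion
\begin{equation}\label{old}
f+\ve(\Delta f+qf)+o(\ve),
\end{equation}
where $q$ depends on the curvature. They carry this expansion through two normalizations, after which $q$ disappears.

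Most of the work lies in (\ref{old}). One introduces normal coordinates, compares chords with geodesics, expands the volume element, the kernel and the function, and integrates the product term by term. Versions of this calculation appear in \cite{SWW,CL,HAL,Singer} and, recently, in \cite{LL,BP1}. Ting, Huang and Jordan \cite{THJ} reduce the problem to the drift and the covariance of one step, which they compute in normal coordinates. A textbook account of the subject is given in \cite[Chapter 11]{BSS}.

In this paper we show that the drift need not be computed. After rescaling in an arbitrary chart, a Gaussian average is a smooth and even function of $h=\sqrt\ve$. Hence an expansion in $\ve$ exists, and so does the generator. Once it is known to exist, the generator can be identified by integration against a test function. By detailed balance this integral is quadratic in the increments of the walk, so it carries a factor $\ve$ from the start, and everything else in it is needed only to leading order. Neither (\ref{old}) nor any curvature quantity is used.

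Both ingredients are classical. Rescaling and parity belong to Laplace's method and to the calculus of heat kernels \cite{Grieser}, and Liou and Lu \cite{LL} note that the existence of the kernel expansion follows from a general Laplace formula. The principle that a reversible diffusion is determined by its covariance and its equilibrium density goes back to Kolmogorov \cite{Kol}; see also \cite{BGL}. Limits of the quadratic forms of graph Laplacians were studied by Hein \cite{Hein} and by Vaughn, Berry and Antil \cite{VBA}, who pass from a pointwise expansion to the weak form. Our contribution is to combine these ideas in the opposite direction, so that the weak form yields the pointwise theorem, together with its error term.

In \cite{NLCK} the convergence of the eigenvectors is inferred from that of the generators, without a separate proof. Later proofs use the heat kernel of the manifold \cite{BN,CW,BP2}, or variational arguments with interpolation and transport maps \cite{BIK,GS,GGHS}; see \cite{PH} for manifolds with boundary. We include a short variational proof for bounded supports. It follows the plan of \cite{BIK}, with the walk itself as the smoothing operator and the Cram\'er-Rao inequality as the gradient estimate. For the passage to finite samples we use the covariance operator, as in \cite{RBD}.

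\section{Problem Setup}

Let $X\subset\R^n$ be a smooth embedded submanifold of dimension $m\ge1$, where smooth means $C^\infty$. We do not assume that $X$ is compact or closed. Thus $X$ may be $\R^n$, an open subset of it, or the interior of a manifold with boundary. We write $dx$, $\nabla$ and $\Delta=\nabla\cdot\nabla$ for the volume element, the gradient and the Laplace-Beltrami operator of $X$.

The data are distributed according to a probability measure
\[
d\mu=p(x)\,dx,\qquad p=e^{-U},
\]
with $U$ smooth. Of the samples $x_1,x_2,\ldots\in X$ we assume only that the empirical measures $\mu_N=\frac1N\sum_{i\le N}\delta_{x_i}$ converge weakly to $\mu$. This holds almost surely for independent samples. It also holds almost surely for a stationary ergodic sequence, such as observations of the Langevin dynamics in the potential $U$ at equilibrium.

We use the kernel and the averaging operator
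\[
k_\ve(x,y)=(4\pi\ve)^{-m/2}e^{-|x-y|^2/4\ve},\qquad
Ku(x)=\int_X k_\ve(x,y)u(y)\,dy ,
\]
where $|x-y|$ is the distance in $\R^n$ and $0<\ve\le1$. The prefactor cancels from all transition probabilities. The main text of \cite{NLCK} has $2\ve$ in the exponent, which halves the generators; our scaling is the one presupposed in its appendix.

\section{Diffusion Maps}

\subsection{Finite Data}

Fix a parameter $\alpha$. The construction of \cite{CL,NLCK} estimates the density, divides the kernel by a power of this estimate, and normalizes the result:
\begin{gather*}
p_{\ve,N}(x)=\int k_\ve(x,y)\,d\mu_N(y),\qquad
k^{(\alpha)}_{\ve,N}(x,y)=\frac{k_\ve(x,y)}{p_{\ve,N}^\alpha(x)\,p_{\ve,N}^\alpha(y)},\\
d_{\ve,N}(x)=\int k^{(\alpha)}_{\ve,N}(x,y)\,d\mu_N(y),\qquad
T_N\psi(x)=\int\frac{k^{(\alpha)}_{\ve,N}(x,y)}{d_{\ve,N}(x)}\,\psi(y)\,d\mu_N(y).
\end{gather*}
On the data points, $T_N$ is an $N\times N$ Markov matrix. We denote its eigenvalues by $1=\lambda_0^{\ve,N}\ge\lambda_1^{\ve,N}\ge\cdots$, and take its eigenvectors $\psi_j^{\ve,N}$ to be orthonormal for the measure $d_{\ve,N}\,d\mu_N$. Up to scaling, these are the coordinates of the diffusion map. An eigenvector with eigenvalue $\lambda\neq0$ extends to all of $X$ by $\psi=\lambda^{-1}T_N\psi$.

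\subsection{The Continuum Random Walk}

Replacing $\mu_N$ by $\mu$ in these formulas defines $p_\ve$, $k_\ve^{(\alpha)}$, $d_\ve$ and the backward operator $T_b$. The forward operator is its adjoint with respect to $\mu$,
\[
T_f\varphi(x)=\int\frac{k_\ve^{(\alpha)}(x,y)}{d_\ve(y)}\,\varphi(y)\,d\mu(y).
\]
In terms of the single weight $w_\ve=p\,p_\ve^{-\alpha}$, these definitions read
\begin{equation}\label{defs}
p_\ve=Kp,\qquad d_\ve=p_\ve^{-\alpha}Kw_\ve,\qquad
T_b\psi=\frac{K(w_\ve\psi)}{Kw_\ve},\qquad
T_f\varphi=d_\ve\,T_b\Big(\frac{\varphi}{d_\ve}\Big).
\end{equation}
The walk satisfies detailed balance with respect to the density $\rho_\ve=p\,d_\ve=w_\ve Kw_\ve$. Indeed, the flux from $x$ to $y$ is $w_\ve(x)k_\ve(x,y)w_\ve(y)$, which is symmetric.

\section{The Limiting Operators}

The following is the main result of \cite{NLCK}, with explicit hypotheses. For $\alpha>1$, and only then, we need the lower bound
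\begin{equation}\label{tail}
p_\ve(y)\ge e^{-A(1+|y|^2)}\qquad\mbox{for some $A$, all $y\in X$ and all small $\ve$.}
\end{equation}
It is automatic if $X$ is compact. By Jensen's inequality it also holds on $\R^n$ when $U\le C(1+|x|^2)$. Section \ref{quartic} shows that for large $\alpha$ some such condition is necessary.

\begin{theorem}\label{main}
Let $0\le\alpha\le1$, or let $\alpha>1$ and assume (\ref{tail}). Let $\psi$ and $\varphi$ be smooth functions bounded in absolute value by $Ce^{C|x|^2}$ for some $C$. Then, uniformly on compact subsets of $X$,
\[
T_b\psi=\psi+\ve\,\Hb\psi+O(\ve^2),\qquad
T_f\varphi=\varphi+\ve\,\Hf\varphi+O(\ve^2),
\]
where
\begin{align}
\Hb\psi&=\Delta\psi-2(1-\alpha)\nabla U\cdot\nabla\psi,\label{Hb}\\
\Hf\varphi&=\Delta\varphi-2\alpha\nabla U\cdot\nabla\varphi+(2\alpha-1)\big(|\nabla U|^2-\Delta U\big)\varphi.\label{Hf}
\end{align}
\end{theorem}

The proof is given in appendix \ref{A}. The three normalizations singled out in \cite{NLCK} require no assumption on the tails of $p$:
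\begin{itemize}
\item $\alpha=0$ is the normalized graph Laplacian. Here $\Hb$ describes a diffusion in the potential $2U$, and $\Hf$ is the Schr\"odinger operator with potential $|\nabla U|^2-\Delta U$.
\item $\alpha=\frac12$ gives $\Hb=\Hf=\Delta-\nabla U\cdot\nabla$, the generator of the Langevin dynamics with equilibrium density $p$.
\item $\alpha=1$ gives $\Hb=\Delta$, whatever the density.
\end{itemize}

We now turn to the eigenvectors. Assume that $X$ is a relatively compact open subset of a smooth submanifold, that its boundary is Lipschitz or empty, and that $U$ is bounded. Put $\rho=p^{2-2\alpha}$. The operator $-\Hb$, with Neumann conditions if there is a boundary, is the self-adjoint operator on $L^2(\rho\,dx)$ associated with the form
\[
E(f)=\int_X|\nabla f|^2\rho\,dx,\qquad f\in H^1(X).
\]
Let $0=\nu_0\le\nu_1\le\cdots$ be its eigenvalues, repeated according to multiplicity. As in \cite{NLCK}, we let $N\to\infty$ first and then $\ve\to0$.

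\begin{theorem}\label{spec}
Under these assumptions, for every real $\alpha$ and every integer $\ell\ge0$,
\[
\lim_{\ve\to0}\ \limsup_{N\to\infty}\ \inf_{(\psi_j)}\ \max_{j\le \ell}
\left(\Big|\frac{1-\lambda_j^{\ve,N}}{\ve}-\nu_j\Big|
+\big\|\psi_j^{\ve,N}-\psi_j\big\|_{L^2(X)}\right)=0 .
\]
The infimum is over all systems $\psi_0,\ldots,\psi_\ell$ of eigenfunctions for $\nu_0,\ldots,\nu_\ell$ that are orthonormal in $L^2(\rho\,dx)$.
\end{theorem}

The infimum accounts for the choice of signs, and of bases in multiple eigenspaces. The proof is given in appendix \ref{B}.

\section{Examples}

Two one-dimensional examples show how far Theorem \ref{main} can be pushed.

\subsection{A parabolic potential}

Let $X=\R$ and $U=x^2/2\tau+\mbox{const}$. Then $w_\ve$ is proportional to $e^{-bx^2/2}$ with $b=1/\tau-\alpha/(\tau+2\ve)$. The position after one step is Gaussian, and its mean is
\[
T_bx=\frac{x}{1+2\ve b}=x-\ve\,\frac{2(1-\alpha)}{\tau}\,x+O(\ve^2),
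\]
in agreement with (\ref{Hb}). For $\alpha=0$ the next term is $4\ve^2x/\tau^2$, so the order of the error cannot be improved.

\subsection{A quartic potential}\label{quartic}

Let $X=\R$ and $U=x^4+\mbox{const}$, and consider $\ve^{-1/2}\le y\le2\ve^{-1/2}$. Splitting the integral that defines $p_\ve(y)$ at $y/2$ gives $p_\ve(y)\le C\ve^{-1/2}e^{-1/(16\ve^2)}$. On the other hand, $k_\ve(0,y)p(y)\ge ce^{-17/\ve^2}$. Hence $Kw_\ve(0)\to\infty$ when $\alpha>16\cdot17$. Since $w_\ve$ stays bounded on $[-1,1]$, we get $T_b\psi(0)\to0$ for every smooth $\psi$ supported there, even if $\psi(0)=1$. The walk jumps into the tails in one step, and there is no generator.

\section{Summary and Discussion}

We derived the generators of the diffusion maps from two symmetries. The symmetry $h\to-h$ gives their existence, and the symmetry $x\leftrightarrow y$ gives their form. The derivation also explains the result. The potential is $2(1-\alpha)U$ because the weight $p^{1-\alpha}$ enters the flux once at each end of a step. Curvature is absent because the flux is needed only to leading order, where $X$ looks like its tangent space.

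The Gaussian form of the kernel is not essential for Theorem \ref{main}. On a compact $X$ the same proof applies to $\ve^{-m/2}\kappa(|x-y|^2/\ve)$, where $\kappa\ge0$ is smooth, decreases rapidly with all its derivatives, and is scaled so that $\kappa(|\xi|^2)$ is a probability density on $\R^m$ with covariance $2I$. Nor is the smoothness of $\psi$ and $\varphi$ essential. A bounded $C^2$ function lies between two bounded smooth functions that agree with it to first order at a given point, and whose second derivatives there are arbitrarily close to its own. Since $T_b$ and $T_f$ preserve order, $(T_b-I)/\ve\to\Hb$ and $(T_f-I)/\ve\to\Hf$ pointwise on such functions as well.

Theorem \ref{spec}, like the corresponding claim in \cite{NLCK}, is qualitative. Rates in terms of $N$ and $\ve$ require the finer analysis of \cite{GGHS,CW,BP2}. Unlike Theorem \ref{main}, it cannot hold for all supports, since for $X=\R^n$ and $\alpha=1$ the limit operator has no square integrable eigenfunctions. We have not treated the convergence of eigenvectors for confining potentials on unbounded supports.

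\appendix

\section{Infinitesimal operators from parity and detailed balance}\label{A}

Call a family $u_\ve$ of continuous functions on $X$ {\em regular} if
\[
u_\ve=u_0+\ve u_1+O(\ve^2)
\]
uniformly on compact sets, with $u_0$ and $u_1$ smooth. Sums and products of regular families are regular, and so are real powers when $u_0>0$.

\begin{lemma}[parity]\label{parity}
Let $u_\ve$ be regular and vanish outside a fixed compact set. Then $Ku_\ve$ is regular, with leading term $u_0$. Moreover, if $f_\ve$ is regular and $g$ is smooth, then uniformly on compact sets
\begin{equation}\label{cov}
\frac1{2\ve}\int k_\ve(x,y)u_\ve(y)\big(f_\ve(y)-f_\ve(x)\big)\big(g(y)-g(x)\big)\,dy
\ \longrightarrow\ u_0\,\nabla f_0\cdot\nabla g .
\end{equation}
\end{lemma}

\begin{proof}
Parametrize a neighborhood of a given point by any chart $Y:B\to X$, with volume element $J(a)\,da$. We take $B\subset\R^m$ to be a ball so small that $Y$ is smooth on its closure and $|Y(a)-Y(a')|\ge c|a-a'|$. Points $y$ bounded away from $x$ contribute exponentially little. After multiplying by a cutoff equal to one near the given point, we may therefore assume that $u_\ve$ is supported in a fixed compact subset of $Y(B)$.

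Write $\ve=h^2$, with $h$ of either sign, and substitute $x=Y(a)$, $y=Y(a+hv)$. For $u$ with such support,
\begin{equation}\label{scaled}
Ku(x)=(4\pi)^{-m/2}\int_{\R^m}e^{-|\xi|^2/4}\,\tilde u(a+hv)\,dv,
\end{equation}
where $\tilde u=(u\circ Y)J$, the integrand is zero for $a+hv\notin B$, and
\[
\xi=\frac{y-x}{h}=\int_0^1DY(a+shv)\,v\,ds,\qquad |\xi|\ge c|v| .
\]
If $u$ is smooth, the integrand is smooth in $(a,h)$, also at $h=0$, and each of its derivatives is bounded by a polynomial in $|v|$ times $e^{-c^2|v|^2/4}$. So the integral is smooth in $(a,h)$. It is even in $h$, because the left side depends only on $h^2$.

At $h=0$ the vector $\xi=DY(a)v$ ranges over the tangent space, and $J(a)\,dv$ is Lebesgue measure there. Thus $(4\pi)^{-m/2}e^{-|\xi|^2/4}J(a)\,dv$ is the centered Gaussian law with covariance $2I$, and the right side of (\ref{scaled}) equals $u(x)$. By Taylor's theorem in $h$, $Ku$ is regular with leading term $u$. Apply this to $u_0$ and $u_1$. By (\ref{scaled}), the remainder of $u_\ve$ contributes $O(\ve^2)$. This proves the first claim.

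For (\ref{cov}), the same substitution inserts into (\ref{scaled}) the factor
\[
\frac12\cdot\frac{f_\ve(y)-f_\ve(x)}{h}\cdot\frac{g(y)-g(x)}{h}.
\]
It is $O(1+|v|^2)$, and for each $v$ it tends to $\frac12(\xi\cdot\nabla f_0)(\xi\cdot\nabla g)$, locally uniformly in $a$. The Gaussian mean of this limit is $\nabla f_0\cdot\nabla g$, and dominated convergence applies.
\end{proof}

\begin{lemma}[detailed balance]\label{balance}
For $u_\ve$ and $f_\ve$ as in Lemma \ref{parity},
\[
u_\ve\big[K(u_\ve f_\ve)-f_\ve Ku_\ve\big]=\ve\,\nabla\cdot(u_0^2\nabla f_0)+O(\ve^2).
\]
\end{lemma}

\begin{proof}
Denote the left side by $R_\ve$. It vanishes outside a fixed compact set, and by Lemma \ref{parity} it is regular with leading term zero. So $R_\ve=\ve r+O(\ve^2)$ for some smooth $r$. For any smooth $g$, exchanging $x$ and $y$ gives
\[
\int gR_\ve\,dx=-\frac12\iint u_\ve(x)k_\ve(x,y)u_\ve(y)\big(f_\ve(y)-f_\ve(x)\big)\big(g(y)-g(x)\big)\,dy\,dx .
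\]
Divide by $\ve$ and use (\ref{cov}). In the limit, $\int gr=-\int u_0^2\,\nabla f_0\cdot\nabla g$. Since $g$ is arbitrary, $r=\nabla\cdot(u_0^2\nabla f_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for compact $X$]
By (\ref{defs}) and Lemma \ref{parity}, the families $p_\ve$, $w_\ve$ and $d_\ve$ are regular, with leading terms $p$, $w_0=p^{1-\alpha}$ and $d_0=p^{1-2\alpha}$. Apply Lemma \ref{balance} with $u_\ve=w_\ve$ and divide by $w_\ve Kw_\ve=w_0^2+O(\ve)$:
\[
T_bf_\ve-f_\ve=\ve\,w_0^{-2}\,\nabla\cdot(w_0^2\nabla f_0)+O(\ve^2)=\ve\,\Hb f_0+O(\ve^2).
\]
The choice $f_\ve=\psi$ gives the backward expansion. The choice $f_\ve=\varphi/d_\ve$ gives the forward one, with generator $d_0\Hb(\varphi/d_0)$. Putting $\beta=1-2\alpha$, the product rule shows that this is
\[
e^{-\beta U}\Hb(e^{\beta U}\varphi)=\Delta\varphi+(\beta-1)\nabla U\cdot\nabla\varphi+\beta\big(\Delta U-|\nabla U|^2\big)\varphi,
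\]
which is (\ref{Hf}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for general $X$]
We only have to show that distant points do not matter. Call $u_\ve$ {\em tempered} if $\int|u_\ve(y)|e^{-A|y|^2}dy=O(\ve^{-A})$ for some $A$. Let $\chi$ be a smooth compactly supported cutoff, equal to one near a compact set $Z\subset X$. For $x\in Z$ and $\chi(y)\ne1$ the distance $|x-y|$ is bounded below, so $k_\ve(x,y)\le Ce^{-c/\ve}e^{-A|y|^2}$ for small $\ve$. Hence $Ku_\ve=K(\chi u_\ve)+O(\ve^2)$ on $Z$ for tempered $u_\ve$.

Consequently, compact support can be replaced by temperedness of $u_\ve$ in the first claim of Lemma \ref{parity}, and by that of $u_\ve$ and $u_\ve f_\ve$ in Lemma \ref{balance}. The proof above then applies, provided that
\[
p,\qquad w_\ve,\qquad w_\ve\psi,\qquad w_\ve\varphi/d_\ve=p\,\varphi/Kw_\ve
\]
are tempered. This is clear for $p$, and the factors $\psi$ and $\varphi$ only change $A$.

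We first note that $p/p_\ve$ is always tempered. Partition $\R^n$ into cubes $Q$ of diameter $\sqrt\ve$. On $X\cap Q$ we have $p_\ve\ge c\,\mu(Q)$, so $\int_{X\cap Q}p/p_\ve\le1/c$. Summing over the cubes gives $\int (p/p_\ve)e^{-|y|^2}dy=O(\ve^{-n/2})$.

Now $w_\ve$ is tempered, by the bound $w_\ve\le p+p/p_\ve$ if $0\le\alpha\le1$, and by (\ref{tail}) if $\alpha>1$. Finally, $p_\ve\le\ve^{-m/2}$ gives $w_\ve\ge\ve^{\alpha m/2}p$. Therefore $p/Kw_\ve\le\ve^{-\alpha m/2}p/p_\ve$ is tempered too.
\end{proof}

\section{Convergence of eigenvalues and eigenvectors}\label{B}

In this appendix we prove Theorem \ref{spec}. Besides the min-max principle, we use three standard properties of a bounded Lipschitz domain. The embedding $H^1(X)\subset L^2(X)$ is compact. Restrictions of smooth functions on $\R^n$ are dense in $H^1(X)$. The volume of $X$ within distance $r\le1$ of any point of $\overline X$ lies between $cr^m$ and $Cr^m$.

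Summing over shells of width $\sqrt\ve$, the last property gives
\[
c\le K1\le C,\qquad \int k_\ve(x,y)|x-y|^2dy\le C\ve .
\]
So $p_\ve$, $w_\ve$ and $\rho_\ve$ lie between positive constants. Let $\mathbb E_x$ denote the average over the position $y$ after one step from $x$. By Lemma \ref{parity} and a cutoff, for $f$ and $g$ smooth on $\R^n$,
\begin{equation}\label{bdd}
\rho_\ve\to\rho,\qquad
\Gamma_\ve(f,g):=\frac1{2\ve}\,\mathbb E_x\big[(f(y)-f(x))(g(y)-g(x))\big]\to\nabla f\cdot\nabla g
\end{equation}
at each point of $X$, and by the bounds above the convergence is bounded.

The operator $T_b$ is compact, self-adjoint and nonnegative on $L^2(\rho_\ve dx)$, as the factorization in Step 3 shows. Let $1=\lambda_0^\ve\ge\lambda_1^\ve\ge\cdots$ be its eigenvalues, let $\psi_j^\ve$ be any corresponding orthonormal eigenfunctions, and put $\nu_j^\ve=(1-\lambda_j^\ve)/\ve$.

\medskip\noindent{\bf Step 1: The upper bound.}
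For $f$ and $g$ smooth on $\R^n$, detailed balance and (\ref{bdd}) give
\[
\frac1\ve\int g\,(f-T_bf)\,\rho_\ve=\int\Gamma_\ve(f,g)\,\rho_\ve\ \longrightarrow\ \int\nabla f\cdot\nabla g\,\rho .
\]
Apply the min-max principle to the span of smooth $H^1$ approximations of the first $j+1$ eigenfunctions of $-\Hb$. This yields
\begin{equation}\label{upper}
\limsup_{\ve\to0}\nu_j^\ve\le\nu_j .
\end{equation}
In particular $\lambda_j^\ve\to1$.

\medskip\noindent{\bf Step 2: The lower bound.}
Differentiating the Gaussian in (\ref{defs}) along a unit tangent vector $e$ gives, for any $f\in L^2(X)$,
\[
e\cdot\nabla T_bf(x)=\frac1{2\ve}\,\mathbb E_x\big[(f(y)-T_bf(x))\ e\cdot(y-x)\big].
\]
By (\ref{bdd}) for the coordinate functions, the matrix $\frac1{2\ve}\mathbb E_x[(y-x)(y-x)^T]$ converges boundedly to the orthogonal projection onto the tangent space. Let $\sigma_\ve(x)$ be the larger of its norm and $1$, so that $\sigma_\ve\to1$ boundedly. The Cauchy-Schwarz inequality now gives the Cram\'er-Rao bound
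\[
|\nabla T_bf|^2\le\frac{\sigma_\ve}{2\ve}\big(T_b(f^2)-(T_bf)^2\big),
\]
which is a one-step analogue of the reverse Poincar\'e inequality of \cite{BGL}. Take $f=\psi_j^\ve$, multiply by $\rho_\ve/\sigma_\ve$ and integrate. Since $\rho_\ve$ is invariant under the walk,
\begin{equation}\label{lower}
(\lambda_j^\ve)^2\int|\nabla\psi_j^\ve|^2\,\frac{\rho_\ve}{\sigma_\ve}\ \le\ \frac{1-(\lambda_j^\ve)^2}{2\ve}\ \le\ \nu_j^\ve .
\end{equation}

Thus $\psi_0^\ve,\ldots,\psi_\ell^\ve$ are bounded in $H^1(X)$ for small $\ve$. Every sequence $\ve\to0$ has a subsequence along which they converge, weakly in $H^1$ and strongly in $L^2$, to functions $\psi_0,\ldots,\psi_\ell$. These are orthonormal in $L^2(\rho\,dx)$. Moreover $(\rho_\ve/\sigma_\ve)^{1/2}\nabla\psi_j^\ve$ converges weakly in $L^2$ to $\rho^{1/2}\nabla\psi_j$. By (\ref{lower}) and (\ref{upper}),
\[
E(\psi_j)\le\liminf\nu_j^\ve\le\limsup\nu_j^\ve\le\nu_j .
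\]
Suppose inductively that $\psi_0,\ldots,\psi_{j-1}$ are eigenfunctions for $\nu_0,\ldots,\nu_{j-1}$. A unit vector orthogonal to them has energy at least $\nu_j$, with equality only if it is an eigenfunction for $\nu_j$. Hence $\psi_j$ is such an eigenfunction, and $\nu_j^\ve\to\nu_j$.

\medskip\noindent{\bf Step 3: Finite samples.}
Fix $\ve$. Completing the square shows that $k_\ve(x,y)=\langle\Phi_x,\Phi_y\rangle$ in $L^2(\R^n)$, where $\Phi_x(z)$ is a constant multiple of $e^{-|z-x|^2/2\ve}$. Put
\[
F(x)=\frac{\Phi_x}{p_\ve^\alpha(x)\,d_\ve(x)},\qquad (S\eta)(x)=\langle F(x),\eta\rangle .
\]
Then $S:L^2(\R^n)\to L^2(d_\ve\,d\mu)$ is Hilbert-Schmidt, and $T_b=SS^*$. Therefore $T_b$ has the same nonzero eigenvalues as the covariance operator
\[
G=S^*S=\int F\otimes F\ d_\ve\,d\mu ,
\]
and their orthonormal eigenvectors correspond through $\psi=\lambda^{-1/2}\langle F(\cdot),\eta\rangle$. The same holds for $T_N$, with $F_N$ and $G_N$ built from $\mu_N$.

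Weak convergence of measures on the compact set $\overline X$ is uniform over bounded equicontinuous families of functions. It follows in turn that $p_{\ve,N}\to p_\ve$, $d_{\ve,N}\to d_\ve$ and $F_N\to F$ uniformly. Using the family $\langle F,\eta\rangle^2d_\ve$ with $\|\eta\|\le1$, it follows also that $\|G_N-G\|\to0$. By the min-max principle, $\lambda_j^{\ve,N}\to\lambda_j^\ve$.

Let $\ve$ be so small that $\lambda_\ell^\ve>0$. For $j\le\ell$, the unit eigenvectors $\eta_j^N$ of $G_N$ that correspond to $\psi_j^{\ve,N}$ satisfy $\lambda_j^\ve\eta_j^N=G\eta_j^N+o(1)$. Since $G$ is compact, every subsequence has a further subsequence along which they converge to orthonormal eigenvectors of $G$. Along it, the $\psi_j^{\ve,N}$ converge uniformly to orthonormal eigenfunctions $\psi_j^\ve$ of $T_b$.

Apply this to a subsequence that realizes the upper limit over $N$ in Theorem \ref{spec}. That upper limit then equals the same expression with $\lambda_j^\ve$ and $\psi_j^\ve$ in place of $\lambda_j^{\ve,N}$ and $\psi_j^{\ve,N}$. By Step 2, every sequence $\ve\to0$ has a subsequence along which this expression tends to zero, which proves the theorem. \qed

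\end{document}
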